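# Verified path following by Broyden updates and its cost in function evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantorovich-type theorems for quasi-Newton methods assume a bound on the error of the approximate Jacobian. Checking this bound seems to require the very Jacobian that these methods are meant to avoid. We study what the check costs when a curve of solutions is followed. Let $H:\mathbb R^{N+1}\to\mathbb R^N$ have a derivative with known Lipschitz constant $L$, and let $\Gamma$ be a regular arc of zeros of $H$. Let $\mathcal L$ be $L$ times the integral over $\Gamma$ of the sum of the reciprocal singular values of $H'$. We give a deterministic method, based on rank-one secant updates, which follows $\Gamma$ from an approximate zero and proves its existence from values of $H$ alone. Up to powers of the logarithm of the condition number, it uses $O(N+\mathcal L)$ evaluations and $O(N^2\log N)$ exact arithmetic operations per evaluation. Conversely, suppose that $L$ exceeds the true Lipschitz constant by a sufficiently large absolute factor, and that $\Gamma$ has length $O(R)$ in every ball of radius $R$. Then, up to a constant and one such logarithm, $N+\mathcal L$ evaluations are needed to prove that zeros exist all along $\Gamma$. This holds for every such $H$, and not only in the worst case.

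**Keywords:** Broyden; Quasi-Newton; Kantorovich; Path following; Complexity

## 1. Introduction

Kantorovich's theorem deduces the existence of a root, and the convergence of Newton's method, from information near the initial point. Dennis [1] proved a theorem of this kind for Broyden's method [2]. Lui and Nataj [3] obtained superlinear convergence of Broyden's method and the BFGS algorithm, with the aim that every assumption should be verifiable. Their assumptions compare the initial matrix with the exact Jacobian. When only function values are available, that comparison costs $N$ evaluations. They ask for a global theory, and for a quasi-Newton counterpart of Smale's theory [4].

A local test becomes a global method when it is repeated along a curve of solutions. In the theory of Shub and Smale, the number of repetitions is bounded by the condition length of the curve [5,6]. Certified path trackers, old and new, use the Jacobian at every step. See, for instance, [7–9]. Broyden updates have long been used to make the steps cheaper [10–12]. However, a Broyden matrix may be wrong in the directions which recent steps have not explored, and so the guarantee is lost. This raises the question behind this paper: how much of the economy of a quasi-Newton method survives if its Kantorovich-type assumptions have to be verified at every step?

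Let $H:\mathbb R^{N+1}\to\mathbb R^N$ be continuously differentiable, with a known constant $L>0$ such that
$$\|H'(z)-H'(w)\|\le L\|z-w\|,\qquad z,w\in\mathbb R^{N+1}.\tag{1.1}$$
Let $\sigma_1(z)\le\dots\le\sigma_N(z)$ be the singular values of $H'(z)$. An arc $\Gamma$ is *regular* if $\sigma_1>0$ on it. With $d\ell$ denoting arc length, define
$$\mathcal C(\Gamma)=L\int_\Gamma\frac{d\ell}{\sigma_1},\qquad \mathcal L(\Gamma)=L\int_\Gamma\sum_{j=1}^N\frac{d\ell}{\sigma_j}.$$
The first quantity is a condition length. The second integrates the nuclear norm of the pseudo-inverse of $H'$, and we call it the **nuclear length**. Given $M\ge\max_\Gamma\|H'\|$, put
$$\kappa=\frac{M}{\min_\Gamma\sigma_1},\qquad \Lambda=2+\log_2\kappa .\tag{1.2}$$

A verified predictor–corrector method which forms a difference Jacobian at each step uses about $N\mathcal C$ evaluations. Our main result, Theorem 4.1, is that
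$$O\big(\Lambda^3(N+\mathcal L)\big)$$
evaluations suffice, with $O(N^2\Lambda\log 2N)$ arithmetic operations per evaluation. Thus the factor $N$ per step is replaced, up to logarithms, by $\sum_j\sigma_1/\sigma_j$. This sum never exceeds $N$. It is $O(\log N)$ if the singular values grow linearly in $j$, and it is bounded if they grow quadratically. Turning points are allowed, and the existence of the arc is a conclusion.

Theorem 5.2 is a converse. Assume that $L$ overestimates the Lipschitz constant by a sufficiently large absolute factor, and that every ball of radius $R$ contains at most length $\omega R$ of $\Gamma$. Then any set of function values which proves that zeros exist all along $\Gamma$ has $\Omega(N+\mathcal L/(\omega\Lambda))$ elements. For such problems with bounded $\omega$, no verified method can improve on ours by more than a factor $O(\Lambda^4)$. To our knowledge, neither bound was known before.

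The method is not the classical Broyden iteration. Its updates belong to Broyden's rank-one class, but they are made along auxiliary directions. Auxiliary steps go back to Powell [13], and greedy or random directions are used in [14,15] to improve local rates. Reusing a whole Hessian for several steps saves a factor $\sqrt N$ in [16]. Our method gives each scale of singular values its own frequency of updates. It is related in spirit to the splitting into two subspaces of Shroff and Keller [17], and to the lazy low-rank updates of interior point methods [18]. The lower bound uses the familiar device of a perturbation which is invisible at the evaluation points [19].

Section two gives a Kantorovich-type theorem for the Chord's method, which specifies what has to be verified. Section three, the core of the paper, shows how to verify it by Broyden updates. Sections four and five contain the upper and lower bounds. The last section lists some open problems.

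We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $B_r(z)$ for the open ball of radius $r$ about $z$. An $N\times(N+1)$ matrix $A$ has singular values $\sigma_1(A)\le\dots\le\sigma_N(A)$ and pseudo-inverse $A^\dagger$. Let
$$n(z,\lambda)=\#\{j:\sigma_j(z)\le\lambda\}.$$
The letter $C$ denotes absolute constants. Function values and arithmetic, including square roots, are exact. Assumption (1.1) is in force throughout. The first lemma collects standard consequences of Taylor's theorem and the minimax principle [20,21].

**Lemma 1.1.** *For all $z,w$ and $j$,*
$$\|H(w)-H(z)-H'(z)(w-z)\|\le \tfrac L2\|w-z\|^2,\qquad |\sigma_j(w)-\sigma_j(z)|\le L\|w-z\|.$$
*Let $A$ be an $N\times(N+1)$ matrix. If $\|Av\|\le\lambda\|v\|$ on a subspace of dimension $j\ge2$, then $\sigma_{j-1}(A)\le\lambda$. If $\|Av\|\ge\lambda\|v\|$ on a subspace of dimension $N$, then $\sigma_1(A)\ge\lambda$.*

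The second lemma allows us to avoid singular value decompositions. Fix $p=\lceil\log_2(N+1)\rceil$.

**Lemma 1.2.** *Let $R\ne0$ be symmetric positive semidefinite of order $N+1$. Let $q$ be the normalized column of $R^p$ which contains its largest diagonal entry. Then $q$ lies in the range of $R$, and $q^TRq\ge\|R\|/2$.*

**Proof.** Let $i$ be the index of the column, and put $m_j=(R^j)_{ii}$. Then
$$m_p\ge\frac{\operatorname{tr}R^p}{N+1}\ge\Big(\frac{\|R\|}2\Big)^p.$$
In particular, all $m_j$ are positive. By the Cauchy–Schwarz inequality, $m_{j+1}/m_j$ is nondecreasing in $j$. Hence $q^TRq=m_{2p+1}/m_{2p}\ge(m_p/m_0)^{1/p}\ge\|R\|/2$. □

## 2. Chord's method

A *model of $H$ at $z$* consists of an $N\times(N+1)$ matrix $A$, a unit vector $\tau$ and a number $s>0$ such that $A\tau=0$, $s\le\sigma_1(A)\le2s$ and
$$\|(A-H'(z))v\|\le\frac14\|Av\|+\frac{s}{100}\|v\|,\qquad v\in\mathbb R^{N+1}.\tag{2.1}$$
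The error of $A$ may be much larger than $s$ in the directions where $A$ is large. This freedom is the source of all the savings below.

**Theorem 2.1.** *Let $(A,\tau,s)$ be a model at $z$. Put $\rho=s/(100L)$ and $U=\overline{B_{3\rho}(z)}$. Then*

(i) *$0.74s\le\sigma_1(z)\le2.51s$;*

(ii) *for $w\in U$, the matrix $H'(w)$ has rank $N$, and its unit null vectors $e$ satisfy $|e^T\tau|\ge0.99$.*

*Assume in addition that*
$$\|H(z)\|\le s\rho/100.\tag{2.2}$$
*Then*

(iii) *for $|u|\le2\rho$, the iteration $w_0=z+u\tau$, $w_{j+1}=w_j-A^\dagger H(w_j)$ converges to a zero $\gamma(u)$ of $H$, and*
$$\|H(w_j)\|\le2^{-j}\frac{s\rho}{20},\qquad\|w_j-w_0\|\le\frac\rho{10},\qquad\|w_j-\gamma(u)\|\le2^{-j}\frac\rho{10};$$

(iv) *$\gamma(u)$ is the only zero $w\in U$ with $\tau^T(w-z)=u$, and $\gamma$ is continuously differentiable.*

**Proof.** On $\tau^\perp$ we have $\|Av\|\ge s\|v\|$, and on some two-dimensional subspace we have $\|Av\|\le2s\|v\|$. So (i) follows from (2.1) and Lemma 1.1.

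For $w\in U$,
$$\|(A-H'(w))v\|\le\tfrac14\|Av\|+\tfrac s{25}\|v\|.\tag{2.3}$$
If $v\perp\tau$, the right-hand side is at most $\|Av\|/2$. Hence $H'(w)$ is invertible on $\tau^\perp$. For a unit null vector $e$, (2.3) gives $\|Ae\|\le4s/75$. The component of $e$ orthogonal to $\tau$ therefore has norm at most $4/75$, which proves (ii).

Integrating (2.3) along a segment gives
$$\|H(w')-H(w)-A(w'-w)\|\le\tfrac12\|A(w'-w)\|,\qquad w,w'\in U,\quad w'-w\perp\tau.\tag{2.4}$$
By (2.1), $\|H'(z)\tau\|\le s/100$. Thus
$$\|H(w_0)\|\le\frac{s\rho}{100}+\frac{2s\rho}{100}+2L\rho^2=\frac{s\rho}{20}.$$
The range of $A^\dagger$ is $\tau^\perp$, $AA^\dagger=I$ and $\|A^\dagger\|\le1/s$. By induction, step $j$ has length at most $2^{-j}\rho/20$, the iterates stay within $2.1\rho$ of $z$, and (2.4) shows that each step at least halves the residual. This proves (iii). Uniqueness follows from (2.4). Together with the implicit function theorem, it shows that $\gamma$ is continuously differentiable. □

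## 3. Broyden updates

Call $A$ an *$(a,b)$-approximation at $z$* if
$$\|(A-H'(z))v\|\le a\|Av\|+b\|v\|,\qquad v\in\mathbb R^{N+1}.$$
Moving from $z$ to $w$ leaves $a$ unchanged and adds at most $L\|w-z\|$ to $b$. We first show that $b$ can be reduced again, at the price of a slight increase in $a$, by probing $H$ only in the directions where $A$ is small.

For vectors $d,q$ with $q^Td=1$ and a number $h>0$, the corresponding rank-one update of Broyden's class [2] is
$$A\leftarrow A+(y-Ad)q^T,\qquad y=\frac{H(z+hd)-H(z)}h.\tag{3.1}$$
Once $H(z)$ is known, it costs one evaluation.

**Refinement of $A$ at $z$, with parameters $b$ and $K$.** Put
$$\theta=Kb,\qquad\mu=\sqrt K\,b,\qquad G=A^TA+\mu^2I,\qquad R_1=G^{-1}.$$

1. For $i=1,2,\dots$, stop if $R_i=0$. Otherwise obtain $q_i$ from $R_i$ by Lemma 1.2, and stop if $q_i^TR_iq_i\le1/(2\theta^2)$. If neither happens, put
$$d_i=\frac{R_iq_i}{q_i^TR_iq_i},\qquad R_{i+1}=R_i-\frac{R_iq_iq_i^TR_i}{q_i^TR_iq_i}.$$
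2. Let $r$ be the number of vectors $d_i$ found. Apply (3.1) with $(d_i,q_i)$ in the reverse order $i=r,\dots,1$, using $h=b/(2KL(N+1))$. Call the result $\tilde A$.

**Lemma 3.1.** *Let $A$ be an $(a,b)$-approximation at $z$, where $a\ge0$ and $b>0$. Suppose that $K>0$ and $\hat a:=a+2/K\le1/4$. Put $\tilde a=\hat a/(1-2\hat a)$. Then $\tilde A$ is an $(\tilde a,2\tilde ab)$-approximation at $z$. Moreover, $1\le r\le N+1$ and*
$$r\le\big(1+n(z,3\theta)\big)\log_2(4K).\tag{3.2}$$

**Proof.** Write $\langle v,w\rangle_G=v^TGw$, with norm $\|\cdot\|_G$. Let $W_i=\{q_1,\dots,q_{i-1}\}^\perp$ and $P_i=R_iG$.

**Claim 1.** *$P_i$ is the $G$-orthogonal projector onto $W_i$, the vectors $q_i$ are orthonormal, and $P_{i+1}=(I-d_iq_i^T)P_i$.*

We have $P_1=I$. Suppose that $P_i$ is the stated projector. Then $R_i$ is positive semidefinite with range $W_i$, so $q_i\in W_i$. Let $g=R_iq_i\in W_i$. Since $g^TG=q_i^TP_i$, we have $\langle g,w\rangle_G=q_i^Tw$ for $w\in W_i$. Hence $g$ spans the $G$-orthogonal complement of $W_{i+1}$ in $W_i$, and $\|g\|_G^2=q_i^TR_iq_i$. The projector onto $W_{i+1}$ is therefore
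$$P_i-\frac{gg^TG}{\|g\|_G^2}=R_{i+1}G=(I-d_iq_i^T)P_i .$$
This proves Claim 1 and shows that $r\le N+1$. Since $A$ has a null vector, $\|R_1\|=\mu^{-2}>\theta^{-2}$, so $r\ge1$.

**Claim 2.** *For any $v$, put $X=\|Av\|+b\|v\|$. Then $\|(\tilde A-H'(z))v\|\le\hat aX$.*

Let $E=A-H'(z)$ and $\tilde E=\tilde A-H'(z)$. Let $f_i=y_i-H'(z)d_i$, where $y_i$ is the difference quotient in (3.1). The update with index $i$ multiplies the error on the right by $I-d_iq_i^T$, and then adds $f_iq_i^T$. Because of the reverse order, Claim 1 gives
$$\tilde E=EP_{r+1}+\sum_{i=1}^rf_iq_i^TP_i.\tag{3.3}$$

Let $w=P_{r+1}v$. The stopping rule and Lemma 1.2 imply $\|R_{r+1}\|\le\theta^{-2}$. Since $w=R_{r+1}Gw$,
$$\|w\|^2=w^TGR_{r+1}^2Gw\le\theta^{-2}w^TGR_{r+1}Gw=\theta^{-2}\|w\|_G^2.$$
Using $\mu^2/\theta=b$, we obtain
$$\|w\|_G^2=\langle w,v\rangle_G\le\|Aw\|\|Av\|+\mu^2\|w\|\|v\|\le\|w\|_G\,X.$$
Consequently
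$$\|Ew\|\le a\|Aw\|+b\|w\|\le(a+1/K)\|w\|_G\le(a+1/K)X.$$

By Lemma 1.2, $\|d_i\|\le2$. So Lemma 1.1 gives $\|f_i\|\le2Lh=b/(K(N+1))$. Also $\|P_iv\|\le\|v\|_G/\mu\le X/b$, because $\mu\ge b$. The sum in (3.3), applied to $v$, thus has norm at most $X/K$. This proves Claim 2.

Since $A=\tilde A+E-\tilde E$, Claim 2 yields
$$X\le\|\tilde Av\|+\|Ev\|+\|\tilde Ev\|+b\|v\|\le\|\tilde Av\|+2b\|v\|+2\hat aX.$$
Hence $\|\tilde Ev\|\le\hat aX\le\tilde a(\|\tilde Av\|+2b\|v\|)$, which is the first assertion.

It remains to prove (3.2). Let $j$ be the number of eigenvalues of $G$ which are at most $4\theta^2$. On the span of their eigenvectors,
$$\|H'(z)v\|\le\big(2(1+a)\theta+b\big)\|v\|\le3\theta\|v\|.$$
So $j\le1+n(z,3\theta)$, and we may assume $r>j$. Let $V=[q_1,\dots,q_r]$. The numbers $q_i^TR_iq_i$ are the pivots of Gaussian elimination on $V^TG^{-1}V$. By interlacing, the determinant of this matrix is at most the product of the $r$ largest eigenvalues of $G^{-1}$. Thus
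$$(2\theta^2)^{-r}\le\det(V^TG^{-1}V)\le\mu^{-2j}(4\theta^2)^{j-r}.$$
This says that $2^r\le(4K)^j$. □

Refining a single matrix over and over would make $a$ grow without bound. We therefore keep a short hierarchy of matrices, each obtained by one refinement from the preceding level. The coarse levels are expensive but remain valid over long distances. The fine levels expire quickly but are cheap.

**Algorithm 1.** Fix $M>0$ and start with $m=1$. For the current value of $m$, put
$$K=36m^2,\qquad b_l=2^{-l}M,\qquad\mu_l=2\sqrt K\,b_l,\qquad 0\le l\le m.$$
Level $l$ stores a matrix $A_l$ and the point $c_l$ at which it was built. Initially all levels are empty. When a model is requested at $z$, evaluate $H(z)$ and proceed as follows.

1. For $l=0,\dots,m$ in turn, if level $l$ is empty or $L\|z-c_l\|>b_l$, set $c_l=z$ and rebuild $A_l$:
   - for $l=0$, take the forward difference Jacobian with increment $M/(L\sqrt{N+1})$;
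   - for $l\ge1$, refine a copy of $A_{l-1}$ at $z$, with parameters $2b_{l-1}$ and $K$.
2. Put $A=A_m$ and choose a unit null vector $\tau$ of $A$. Obtain $q$ by Lemma 1.2 from
$$R=(A^TA+\mu_m^2I)^{-1}-\mu_m^{-2}\tau\tau^T,$$
and put $S=(2q^TRq)^{-1}-\mu_m^2$.
3. If $S\ge(100\mu_m)^2$, return $(A,\tau,\sqrt S)$. Otherwise double $m$, empty all levels and go to step 1.

The value of $m$ and the stored levels are kept for the next request.

**Theorem 3.2.** *Whatever the value of $M$, every triple returned by Algorithm 1 is a model at the requested point. A triple is returned whenever $\sigma_1(z)>0$.*

*Let models be requested at $z_0,\dots,z_k$, and let $P$ be the polygon through these points in this order. Suppose that $\|H'\|\le2M$ and $\sigma_1\ge M/(2\kappa)$ on $P$, where $\kappa\ge1$. Put $\Lambda=2+\log_2\kappa$. Then the total number of evaluations is at most*
$$C\Lambda^3\big(N+k+\mathcal L(P)\big).$$
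*The algorithm can be implemented with $O(N^2\Lambda\log2N)$ operations per evaluation.*

**Proof.** Put $a_l=3l/K$, so that $a_l\le1/12$.

**Claim 3.** *$A_l$ is an $(a_l,b_l)$-approximation at $c_l$.*

For $l=0$ this follows from Lemma 1.1. When level $l+1$ is rebuilt at $z$, level $l$ has just been checked. By induction, $A_l$ is an $(a_l,2b_l)$-approximation at $z$. In Lemma 3.1 we then have $\hat a=a_l+2/K\le3m/K$, and
$$\tilde a\le\hat a+4\hat a^2\le a_l+\frac2K+\frac{36m^2}{K^2}=a_{l+1}.$$
The new absolute error is $4\tilde ab_l\le b_{l+1}$. This proves Claim 3. Note that the claim concerns each stored matrix separately. Rebuilding one level does not invalidate the others.

In step 2, $A$ is therefore a $(1/12,\mu_m)$-approximation at $z$. The matrix $R$ is positive semidefinite, with norm $(\sigma_1(A)^2+\mu_m^2)^{-1}$. By Lemma 1.2,
$$\tfrac12\big(\sigma_1(A)^2-\mu_m^2\big)\le S\le\sigma_1(A)^2.$$
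If the test in step 3 is passed, then $s=\sqrt S$ satisfies $\mu_m\le s/100$ and $s\le\sigma_1(A)\le2s$. So the output is a model. If the test fails, then $\sigma_1(A)\le142\mu_m$, and Lemma 1.1 gives
$$\sigma_1(z)\le160\mu_m=1920\,m\,2^{-m}M.$$
This proves termination when $\sigma_1(z)>0$. Under the assumptions on $P$, it also shows that $m\le C\Lambda$ at all times.

We now count the evaluations made while $m$ has one fixed value. Filling the empty levels costs at most $(m+1)(N+1)$. Call every later rebuild a *renewal*. Between a renewal of level $l$ and the preceding build of that level, the polygon has length greater than $b_l/L$. Assign to the renewal the last piece of the polygon of length $b_l/L$. For fixed $l$, these pieces do not overlap.

On $P$ we have $\sum_j1/\sigma_j\ge N/(2M)$. A piece assigned to level $0$ thus has nuclear length at least $N/2$. So the renewals of level $0$ cost at most $4\mathcal L(P)$.

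Put $\theta_l=2Kb_l$. By (3.2), a renewal of level $l+1$ at $z$ costs at most $(1+n(z,3\theta_l))\log_2(4K)$. There are at most $mk$ renewals of the levels $1,\dots,m$. The piece assigned to this renewal has length $\theta_l/(4KL)$. By Lemma 1.1, $n(z,3\theta_l)\le n(w,4\theta_l)$ for all $w$ on that piece. Hence the sum of the numbers $n(z,3\theta_l)$ over all these renewals is at most
$$4KL\int_P\sum_l\frac{n(w,4\theta_l)}{\theta_l}\,d\ell
=4KL\int_P\sum_{j=1}^N\ \sum_{l:\ \theta_l\ge\sigma_j(w)/4}\frac1{\theta_l}\,d\ell\le32K\mathcal L(P),$$
because the innermost geometric sum is at most $8/\sigma_j(w)$.

Including the values $H(z_i)$, the cost for this value of $m$ is at most
$$k+1+(m+1)(N+1)+4\mathcal L(P)+\big(mk+32K\mathcal L(P)\big)\log_2(4K).$$
Summing over the powers of two $m\le C\Lambda$ gives the stated bound. The operation count is proved in Section 3.1. □

### 3.1. Appendix

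With each stored matrix $A$, keep a full QR factorization of $A^T$. Keep also the matrices $(A^TA+\mu_j^2I)^{-1}$ and their $p$th powers, for $0\le j\le m$. These data are trivial for $A=0$. The matrix $A_0$ is obtained from $0$ by $N+1$ updates (3.1) along the coordinate vectors. So it is enough to maintain the data under (3.1).

The QR factorization is updated in $O(N^2)$ operations [21]. The matrix $A^TA$ changes by rank at most two. By the Sherman–Morrison–Woodbury formula, so does each inverse, and the change is found in $O(N^2)$ operations. If $\tilde R-R$ has rank at most two and is given in factored form, then
$$\tilde R^p-R^p=\sum_{i=0}^{p-1}\tilde R^i(\tilde R-R)R^{p-1-i}$$
is computed with $O(p)$ matrix–vector products and outer products. Thus one update (3.1) costs $O(mpN^2)$ operations.

A refinement finds $R_1$ and $R_1^p$ among the stored data. The same identity gives each $R_{i+1}^p$ in $O(pN^2)$ operations. Copying a level costs $O(mN^2)$, which is absorbed because $r\ge1$. Step 2 of Algorithm 1 costs $O(pN^2)$, with $\tau$ read from the QR factorization. Since $m\le C\Lambda$, the count in Theorem 3.2 follows. The QR factorization also applies $A^\dagger$ to a vector in $O(N^2)$ operations.

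## 4. Path following

**Algorithm 2.** Given $z_0$, $L$ and $M$, do the following for $i=0,1,\dots$

1. Request a model $(A,\tau_i,s_i)$ at $z_i$ from Algorithm 1, and put $\rho_i=s_i/(100L)$. The sign of $\tau_0$ selects the direction of travel. For $i\ge1$, choose the sign of $\tau_i$ so that $\tau_i^T\tau_{i-1}\ge0$.
2. Starting from $z_i+\rho_i\tau_i$, take seven steps $w\leftarrow w-A^\dagger H(w)$. Call the result $z_{i+1}$.

**Theorem 4.1.** *Assume (1.1). Suppose that $\sigma_1(z_0)>0$ and that the first model satisfies (2.2). The latter holds whenever $\|H(z_0)\|\le10^{-5}\sigma_1(z_0)^2/L$. Then Algorithm 2 is well defined, and the following hold for every $k\ge1$.*

(i) *There is a regular $C^1$ arc $\Gamma$ of zeros of $H$ which runs from a point $\zeta_0$ through points $\zeta_1,\zeta_2,\dots$ to a point $\zeta_k$, where $\|z_i-\zeta_i\|\le\rho_i/10$.*

(ii) *$70\,\mathcal C(\Gamma)\le k\le300\,\mathcal C(\Gamma)$.*

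(iii) *If $M\ge\max_\Gamma\|H'\|$ and $\Lambda$ is given by (1.2), then the first $k$ steps use at most*
$$C\Lambda^3\big(N+\mathcal L(\Gamma)\big)$$
*evaluations of $H$, and $O(N^2\Lambda\log2N)$ operations per evaluation.*

By (ii), every compact regular arc of zeros which leaves $\zeta_0$ in the chosen direction is covered after finitely many steps. If the curve is closed, lengths are counted with multiplicity.

**Proof.** The sufficient condition for (2.2) follows from $\sigma_1(z_0)\le2.51s_0$.

Suppose that (2.2) holds at $z_i$. Let $\gamma_i$ be the arc given by Theorem 2.1, and put $\zeta_{i+1}=\gamma_i(\rho_i)$. Then
$$\|z_{i+1}-z_i\|\le1.1\rho_i,\qquad\|H(z_{i+1})\|\le\frac{s_i\rho_i}{2560},\qquad\|z_{i+1}-\zeta_{i+1}\|\le\frac{\rho_i}{1280}.\tag{4.1}$$
Hence $\sigma_1(z_{i+1})\ge(0.74-0.011)s_i>0$, and a model is returned at $z_{i+1}$. By Theorem 2.1(i), $s_{i+1}\ge s_i/4$. Therefore $s_{i+1}\rho_{i+1}\ge s_i\rho_i/16$, and (2.2) holds at $z_{i+1}$. By induction, the algorithm is well defined.

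Put $\zeta_0=\gamma_0(0)$ and $u_0=0$. By (4.1), $\|z_{i+1}-\zeta_{i+1}\|\le\rho_{i+1}/320$. So Theorem 2.1(iv) shows that $\zeta_{i+1}=\gamma_{i+1}(u_{i+1})$ with $|u_{i+1}|\le\rho_{i+1}/320$. By Theorem 2.1(ii), both $\tau_i$ and $\tau_{i+1}$ make an angle of less than $9^\circ$ with the tangent line at $\zeta_{i+1}$. The choice of sign thus gives $\gamma_i$ and $\gamma_{i+1}$ the same orientation there. Consequently the arcs
$$\Gamma_i=\gamma_i([u_i,\rho_i]),\qquad0\le i<k,$$
join to form a regular $C^1$ arc $\Gamma$. This proves (i).

By Theorem 2.1(ii), the length of $\Gamma_i$ is between $0.99\rho_i$ and $1.02\rho_i$. Both $\Gamma_i$ and the segment $[z_i,z_{i+1}]$ lie within $1.1\rho_i$ of $z_i$. On that ball,
$$\|H'(w)-H'(z_i)\|\le0.011s_i\le0.015\,\sigma_1(z_i).$$
So each singular value stays within a factor $1.02$ of its value at $z_i$. Together with Theorem 2.1(i), this gives
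$$\frac1{300}\le\mathcal C(\Gamma_i)\le\frac1{70},\qquad\mathcal L([z_i,z_{i+1}])\le2\mathcal L(\Gamma_i).\tag{4.2}$$
Summing the first inequalities proves (ii).

The polygon $P$ through $z_0,\dots,z_k$ satisfies $\|H'\|\le2M$, $\sigma_1\ge M/(2\kappa)$ and $\mathcal L(P)\le2\mathcal L(\Gamma)$. Also $k\le300\,\mathcal C(\Gamma)\le300\,\mathcal L(\Gamma)$. The Chord steps add $7k$ evaluations. Now (iii) follows from Theorem 3.2. □

The only information about $H$ which has to be supplied for conclusion (i) is $L$. The return of the first model proves that $\sigma_1(z_0)>0$, and (2.2) involves computed quantities only.

As an application, we obtain a global result for square systems. Write $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values.

**Corollary 4.2.** *Let $F:\mathbb R^N\to\mathbb R^N$ have an $L$-Lipschitz, everywhere invertible Jacobian. Suppose that*
$$\|F'(x)\|\le M_0,\qquad\|F'(x)^{-1}\|\le\beta,\qquad\|F'(x)^{-1}\|_*\le\nu$$
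*for all $x$, where $L$, $M_0$ and $\beta$ are known. From any $x_0$, at most*
$$C\big(N+L\beta\nu\|F(x_0)\|\big)\log^3(2M_0\beta)$$
*evaluations of $F$ produce a point $x$ such that $L\|F'(x)^{-1}\|\,\|x-x^*\|\le1/28$. Here $x^*$ is the unique zero of $F$.*

**Proof.** We may assume $F(x_0)\ne0$. Put $T=\beta\|F(x_0)\|$ and
$$H(x,t)=F(x)-(1-t/T)F(x_0).$$
By Hadamard's theorem [20], a $C^1$ map of $\mathbb R^N$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. So the zero set of $H$ is a graph $x=\xi(t)$, with $\|\xi'\|\le1$ and $\xi(T)=x^*$. The matrix $H'$ is $F'$ with an extra column of norm $1/\beta$. Hence
$$\|H'\|\le2M_0,\qquad\sum_j\frac1{\sigma_j}\le\nu,\qquad\frac1\beta\le\sigma_1(x,t)\le\frac2{\|F'(x)^{-1}\|}.$$

Run Algorithm 2 from $(x_0,0)$ towards increasing $t$, with $M=2M_0$. Write $z_i=(x_i,t_i)$, and stop at the first $k$ with $t_k\ge T$. Such a $k$ exists because the $\rho_i$ are bounded above and away from zero, and $t$ increases by at least $0.7\rho_i$ along $\Gamma_i$. By (4.1), all but the last two arcs $\Gamma_i$ lie in $0\le t\le T$. By (4.2), each of the last two has nuclear length at most $N/70$. Thus $\mathcal L(\Gamma)\le\sqrt2LT\nu+N$, and Theorem 4.1 gives the count.

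Let $x=x_{k-1}$ and $\rho=\rho_{k-1}$. Since $|t_{k-1}-T|\le1.1\rho$ and $\|z_{k-1}-\zeta_{k-1}\|\le\rho/10$, we have $\|x-x^*\|\le1.3\rho$. Finally, $L\rho\le\sigma_1(z_{k-1})/74\le1/(37\|F'(x)^{-1}\|)$. □

The point $x$ lies well inside the region of quadratic convergence of Newton's method. For the damped Newton method, the known bound for reaching this region is $O(1+L\beta^2\|F(x_0)\|)$ Jacobians [22]. In terms of function values, the corollary replaces $N\beta$ by $\nu$, which can always be taken to be at most $N\beta$, at the cost of the logarithmic factor.

## 5. Lower bound

Let $\Gamma$ be a compact regular arc of zeros of $H$, of positive length. For $z\in\Gamma$, define the normal disc
$$\Delta(z)=\{z+w:\ w\perp\ker H'(z),\ \|w\|\le\sigma_1(z)/L\}.$$
Its radius is the natural length scale of Kantorovich's theorem. We say that a finite set $Q\subset\mathbb R^{N+1}$ **verifies** $\Gamma$ if every map which satisfies (1.1) and agrees with $H$ on $Q$ has a zero in $\Delta(z)$ for each $z\in\Gamma$.

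This is a weak requirement. It asks for neither uniqueness nor regularity of the zeros, and it places no restriction on how $Q$ is chosen. If $Q$ does not verify $\Gamma$, the computed values are consistent with a problem whose zero set misses one of these discs altogether.

**Lemma 5.1.** *In Theorem 4.1, the set of points at which $H$ has been evaluated verifies $\Gamma$.*

**Proof.** Let $\tilde H$ satisfy (1.1) and agree with $H$ at these points. The algorithm runs identically on $\tilde H$, so its models are also models of $\tilde H$, and they satisfy (2.2). Theorem 2.1 gives a continuous arc $\tilde\gamma_i(u)$, $|u|\le2\rho_i$, of zeros of $\tilde H$, with $\|\tilde\gamma_i(u)-z_i-u\tau_i\|\le\rho_i/10$.

Let $z\in\Gamma_i$, and let $e$ be the unit tangent there with $e^T\tau_i\ge0.99$. Since $\|z-z_i\|\le1.1\rho_i$,
$$\pm e^T\big(\tilde\gamma_i(\pm2\rho_i)-z\big)\ge(1.98-0.1-1.1)\rho_i>0.$$
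So $\tilde\gamma_i$ meets the normal hyperplane at $z$. The meeting point is within $3.2\rho_i<\sigma_1(z)/L$ of $z$. □

**Theorem 5.2.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose that $H'$ has Lipschitz constant at most $c_0L$. Suppose that, for every $R>0$, each ball of radius $R$ contains at most length $\omega R$ of $\Gamma$. Let $\Lambda$ be given by (1.2). Then every set $Q$ which verifies $\Gamma$ satisfies*
$$|Q|\ge\max\Big\{N,\ \frac{c_1\,\mathcal L(\Gamma)}{\omega\Lambda}\Big\}.$$

**Proof.** Fix a smooth function $\varphi_0$ on $\mathbb R$ which equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\varphi(w)=\varphi_0(\|w\|^2)$. For any unit vector $v$, the Hessians of $\varphi(w)v^Tw$ and $\varphi(w)(v^Tw)^2$ have norm at most a constant $C_1\ge1$, independent of $N$. Put $c=1/(4C_1)$ and $c_0=c/2$.

**Claim 4.** *Let $z\in\Gamma\setminus Q$, $\lambda>0$ and $R=4C_1\lambda/L$. Then $B_R(z)$ contains at least $n(z,\lambda)$ points of $Q$.*

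Suppose not. Then $n(z,\lambda)\ge1$, so $\sigma_1(z)\le\lambda$. Write $D=H'(z)$, and let $e$ be a unit null vector of $D$. The right singular vectors belonging to the values $\sigma_j(z)\le\lambda$ span a subspace of $e^\perp$ of dimension $n(z,\lambda)$. It contains a unit vector $v$ which is orthogonal to $q-z$ for all $q\in Q\cap B_R(z)$. Note that $\|Dv\|\le\lambda$.

Choose a unit vector $y\in\mathbb R^N$ orthogonal to $D(\{e,v\}^\perp)$. Choose a smooth, compactly supported $\chi\ge0$ which vanishes on $Q-z$ and has $\chi(0)>0$. For $\varepsilon>0$, define
$$\tilde H(z+w)=H(z+w)-\varphi(w/R)\big[(v^Tw)Dv+cL(v^Tw)^2y\big]-\varepsilon\chi(w)y.$$
Then $\tilde H=H$ on $Q$. The Lipschitz constant of $\tilde H'$ is at most
$$c_0L+\frac{C_1\lambda}R+C_1cL+O(\varepsilon)\le\frac58L+O(\varepsilon).$$
So $\tilde H$ satisfies (1.1) for small $\varepsilon$.

Let $z+w\in\Delta(z)$, and write $w=uv+w'$ with $w'\perp e,v$. Since $\|w\|\le\lambda/L\le R/2$, we have $\varphi(w/R)=1$. Thus
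$$\tilde H(z+w)=Dw'-\big(cLu^2+\varepsilon\chi(w)\big)y+f,\qquad\|f\|\le\frac{c_0L}2\|w\|^2.$$
The first two terms are orthogonal, and $\|Dw'\|\ge\sigma_1(z)\|w'\|\ge L\|w'\|^2$. Their sum therefore has norm at least
$$\max\{L\|w'\|^2,\ cLu^2\}\ge\frac{cL}2\|w\|^2.$$
This exceeds $\|f\|$ when $w\ne0$. Also $\tilde H(z)=-\varepsilon\chi(0)y\ne0$. Hence $\tilde H$ has no zero in $\Delta(z)$, a contradiction. This proves Claim 4.

Taking $\lambda=\sigma_N(z)$ gives $|Q|\ge N$. Integrating Claim 4 over $\Gamma$ gives, for every $\lambda>0$,
$$\int_\Gamma n(z,\lambda)\,d\ell\le\sum_{q\in Q}\operatorname{length}\big(\Gamma\cap B_R(q)\big)\le\frac{4C_1\omega\lambda}L\,|Q|.$$
Put $\lambda_i=2^i\min_\Gamma\sigma_1$ for $0\le i\le\lceil\log_2\kappa\rceil$. There are at most $\Lambda$ such values, and every $\sigma_j(z)$ lies in some interval $(\lambda_i/2,\lambda_i]$. Therefore
$$\mathcal L(\Gamma)\le\sum_i\frac{2L}{\lambda_i}\int_\Gamma n(z,\lambda_i)\,d\ell\le8C_1\omega\Lambda|Q|.$$
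Take $c_1=1/(8C_1)$. □

**Example 5.1.** Let $N\ge2$ and $H(x,t)=Dx+g(x,t)$, where $D$ is diagonal with entries in $[1/N,1]$. Suppose that $g(0,0)=0$, $\|g'\|\le1/(2N)$, and $g'$ has Lipschitz constant at most $c_0L$. A method is given $L$, but not this description of $H$. The zero set is a graph over $t$ with slope at most $1$, so $\omega\le2\sqrt2$. With $M=2$ we have $\Lambda=O(\log N)$. Consider the arc over $0\le t\le T$, where $LT\ge1$.

First take $D_{jj}=j/N$. Then $\mathcal C$ is of order $LTN$, and $\mathcal L$ is of order $LTN\log N$. Forming a difference Jacobian at each step takes order $LTN^2$ evaluations. Algorithm 2 takes $O(LTN\log^4N)$, and every verification takes $\Omega(LTN)$.

Next take $D=I$. Then $\mathcal C$ is of order $LT$, and $\mathcal L$ is of order $LTN$. Here $\Lambda$ is bounded, so Theorem 5.2 shows that a full Jacobian at every step is optimal up to a constant. Hence the spread of the singular values decides whether verified quasi-Newton updates can pay off.

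## 6. Conclusion

We have shown that Kantorovich-type assumptions can be verified all along a regular solution curve from function values and a Lipschitz constant. Rank-one secant updates do this at a cost governed by the nuclear length of the curve, with nearly quadratic work per evaluation. When the Lipschitz bound has a fixed amount of slack and the curve has length $O(R)$ in balls of radius $R$, the number of evaluations is optimal for each individual problem, up to a power of the logarithm of the condition number.

Several questions remain. The two bounds differ by a factor of order $\omega\Lambda^4$, and the constants were chosen for ease of proof, not for computation. We have not analysed rounding errors or noisy function values. The updates used here are not symmetric, and a version for minimization built on the BFGS update would be of interest. The lower bound concerns methods which prove existence, so it leaves open what can be gained by allowing a small probability of error. Finally, a known sparsity pattern restricts the perturbations available in Theorem 5.2, and we do not know which quantity replaces the nuclear length in that case.

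## References

[1] J.E. Dennis, On the convergence of Broyden's method for nonlinear systems of equations, Math. Comp. 25 (1971) 559–567.

[2] C.G. Broyden, A class of methods for solving nonlinear simultaneous equations, Math. Comp. 19 (1965) 577–593.

[3] S.H. Lui, S. Nataj, Superlinear convergence of Broyden's method and BFGS algorithm using Kantorovich-type assumptions, J. Comput. Appl. Math. 385 (2021) 113204.

[4] L. Blum, F. Cucker, M. Shub, S. Smale, Complexity and Real Computation, Springer, New York, 1998.

[5] M. Shub, Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric, Found. Comput. Math. 9 (2009) 171–178.

[6] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker, M. Shub, Condition length and complexity for the solution of polynomial systems, Found. Comput. Math. 16 (2016) 1401–1422.

[7] C. Beltrán, A. Leykin, Certified numerical homotopy tracking, Exp. Math. 21 (2012) 69–83.

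[8] T. Duff, K. Lee, Certifying Galois/monodromy actions via homotopy graphs, arXiv:2603.17288.

[9] A posteriori certification of homotopy paths, preprint, arXiv:2612.45168.

[10] K. Georg, On tracing an implicitly defined curve by quasi-Newton steps and calculating bifurcation by local perturbations, SIAM J. Sci. Stat. Comput. 2 (1981) 35–50.

[11] E.L. Allgower, K. Georg, Numerical Continuation Methods: An Introduction, Springer, Berlin, 1990.

[12] H.F. Walker, L.T. Watson, Least-change secant update methods for underdetermined systems, SIAM J. Numer. Anal. 27 (1990) 1227–1262.

[13] M.J.D. Powell, A hybrid method for nonlinear equations, in: P. Rabinowitz (Ed.), Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, London, 1970, pp. 87–114.

[14] A. Rodomanov, Yu. Nesterov, Greedy quasi-Newton methods with explicit superlinear convergence, SIAM J. Optim. 31 (2021) 785–811.

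[15] H. Ye, D. Lin, Z. Zhang, Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations, arXiv:2110.08572.

[16] N. Doikov, E.M. Chayti, M. Jaggi, Second-order optimization with lazy Hessians, in: Proceedings of the 40th International Conference on Machine Learning, 2023.

[17] G.M. Shroff, H.B. Keller, Stabilization of unstable procedures: The recursive projection method, SIAM J. Numer. Anal. 30 (1993) 1099–1120.

[18] M.B. Cohen, Y.T. Lee, Z. Song, Solving linear programs in the current matrix multiplication time, J. ACM 68 (2021), Article 3.

[19] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[20] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[21] G.H. Golub, C.F. Van Loan, Matrix Computations, fourth ed., Johns Hopkins University Press, Baltimore, 2013.

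[22] B. Polyak, A. Tremba, New versions of Newton method: Step-size choice, convergence domain and under-determined equations, Optim. Methods Softw. 35 (2020) 1272–1303.
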